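# On Solution Paths for the Maximum Volume Ellipsoid Problem: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Gao's primal-dual method for the maximum volume ellipsoid in a polytope follows the solutions of a perturbed optimality system. The main theorem of their 2001 report asserts that, for any positive weights, this system has exactly one solution for every parameter value $\mu>0$, and that the solution converges to an optimal one as $\mu\to0$. We show by a planar example that the uniqueness assertion is false as stated, and we give a short proof of a corrected theorem. For a full-dimensional polytope given by inequalities with nonzero normals, and for any positive weights, a solution exists for every $\mu>0$, is unique for $\mu$ below an explicit threshold, and converges to an optimal solution as $\mu\to0$. No nondegeneracy assumption is needed. The proof rests on one trace inequality and Brouwer's fixed point theorem.

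## 1 Introduction

The largest ellipsoid contained in a polytope has been a standard tool of convex geometry since the work of John [3]. Computing it is a convex program, which we call the MaxVE problem.

Polynomial-time interior-point methods for this problem were given by Nesterov and Nemirovskii [9], Khachiyan and Todd [4], and Anstreicher [1]. Recently, Sun [10] analyzed a different iteration, based on polarity.

Zhang and Gao [12], using formulations from [11], aimed instead at practical efficiency. Their best-performing algorithm, F2PD, eliminates the matrix variable and perturbs a rescaled complementarity condition. The resulting system is not known to come from a barrier function, so the usual theory of central paths does not apply directly. Their main theoretical result, Theorem 3 of [12], asserts that the system has a unique solution for every $\mu>0$ and that these solutions converge as $\mu\to0$. The argument passes through nine lemmas and combines an analysis of the Jacobian with a continuation method. We know of no other proof. Throughout, we refer to the 2001 report and have not compared it with the journal version.

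Our objective was a simpler proof of this theorem. **It cannot be proved exactly as stated, because uniqueness can fail for large $\mu$.** We give a counterexample and prove all the remaining assertions: existence for every $\mu>0$, uniqueness for $\mu$ below an explicit threshold, and convergence of all the variables. The proof uses no Jacobian, no continuation, and no prior result on central paths.

Several ingredients come from earlier work.

- Zhang and Gao observed that a weighted barrier minimizer solves their system with a different right-hand side [12, Proposition 2]. They noted the obstacle that the required weights depend on the unknown solution. We treat this dependence as a fixed point equation.
- Our trace inequality is the computation in Ball's proof of the converse of John's theorem [2], with the slack terms retained.
- Adding such an inequality to its mirror image is a standard device for monotone complementarity problems; see, for example, [5].
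- The identification of the limit as an analytic center follows the pattern of McLinden [7]. See also [8] for convex programs, and [6] for a related maximal-support result in optimal design. Here an exact quadratic identity lets us do without strict complementarity.

Section 2 sets up the problem and the perturbed system. Section 3 states and proves the corrected theorem. Section 4 gives the counterexample, and Section 5 concludes.

As for notation, $Y$, $U$ and $W$ are the diagonal matrices formed from vectors $y$, $u$ and $w$, and $e$ is the vector of ones. Inequalities and square roots of vectors are componentwise. We write $E\succ0$ when $E$ is symmetric positive definite, and $\|\cdot\|$ for the Euclidean norm.

## 2 The Maximum Volume Ellipsoid Problem

Let $\mathcal P=\{\xi\in\Re^n: A\xi\le b\}$ be bounded, where $A\in\Re^{m\times n}$ has rows $a_i^T$. Our standing assumptions are those of [12]:

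**A1.** The rank of $A$ is $n$, and every $a_i$ is nonzero.

**A2.** The system $A\xi<b$ has a solution.

On the ellipsoid $\{x+Es:\|s\|\le1\}$ with $E\succ0$, the function $a_i^T\xi$ ranges over an interval with midpoint $a_i^Tx$ and half-length $h_i(E)=\|Ea_i\|>0$. The MaxVE problem is therefore

$$\max\ \det E\quad\text{s.t.}\quad b-Ax-h(E)\ge0,\quad E\succ0. \tag{1}$$

With $C=\sum_i (u_i/h_i(E))\,a_ia_i^T$, the KKT conditions for minimizing $-\log\det E$ over this set are

$$A^Tu=0,\quad EC+CE=2E^{-1},\quad Ax+h(E)+z=b,\quad Uz=0,\quad u,z\ge0. \tag{2}$$

To each $y\ge0$ with $A^TYA\succ0$ we attach

$$E=(A^TYA)^{-1/2},\qquad h=h(E),\qquad u=Yh. \tag{3}$$

We call a triple $(x,y,z)$ with such a $y$ *admissible* if

$$A^Tu=0,\qquad Ax+h+z=b,\qquad z\ge0. \tag{4}$$

Primes and stars on $E$, $h$ and $u$ indicate the triple to which they belong. The system we study is

$$S(w):\qquad (x,y,z)\ \text{is admissible and}\ Yz=w.$$

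In the notation of [12], its equations read $F_2(x,y,z)=(0,0,w)$, where $F_2=(A^Tu,\ Ax+h+z-b,\ Yz)$. For $w>0$ it is their system (17) with $F=F_2$, and $S(0)$ is their system (15). Every solution of $S(0)$ satisfies (2), since then $C=E^{-2}$ and $Uz=0$.

Finally, let $r>0$ be the radius of some ball contained in $\mathcal P$, and put

$$\gamma_i=\tfrac12\Big(\max_{\xi\in\mathcal P}a_i^T\xi-\min_{\xi\in\mathcal P}a_i^T\xi\Big).$$

Every feasible point of (1) satisfies $h(E)\le\gamma$.

## 3 Theoretical Results

Theorem 3 of [12] is the following statement without the restriction $\mu<\mu_0$, and without the continuity assertion or the description of $y^*$.

**Theorem 1 (Existence, Uniqueness and Convergence).** *Assume A1 and A2. Let $w^0>0$ and $\mu_0=4/\gamma^Tw^0$.*

1. *For every $\mu>0$, the system $S(\mu w^0)$ has a solution.*
2. *For $0<\mu<\mu_0$, the solution $(x(\mu),y(\mu),z(\mu))$ is unique and depends continuously on $\mu$.*
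3. *The limit*
$$\lim_{\mu\to0}\,(x(\mu),y(\mu),z(\mu),u(\mu),E(\mu))=(x^*,y^*,z^*,u^*,E^*)$$
*exists. It satisfies $S(0)$ and (2), and $(x^*,E^*)$ solves (1).*

*Moreover, let $\mathcal Y$ be the set of $y$-components of solutions of $S(0)$, and let $J$ be the union of their supports. Then $y^*$ is the unique maximizer over $\mathcal Y$ of $\prod_{i\in J}y_i^{\,w_i^0h_i^*}$.*

We first prove three lemmas, and then take the three parts in turn.

### 3.1 Admissible Triples

**Lemma 1.** *Let $(x,y,z)$ be admissible, and let $(x',E')$ be feasible for (1), with slack $z'=b-Ax'-h(E')$. Then*

$$u^Tz'+\operatorname{tr}(E^{-1}E')\le u^Tz+n. \tag{5}$$

*Consequently,*

$$\lambda_{\min}(E)\ge \frac{r}{n+u^Tz}, \tag{6}$$

*and for each $c\ge0$ the admissible triples with $u^Tz\le c$ form a compact set.*

*Proof.* From $A^Tu=0$ we get $u^T(z'+h(E'))=u^Tb=u^T(z+h)$. Since $\sum_iy_ia_ia_i^T=E^{-2}$, we have $u^Th=\sum_iy_ia_i^TE^2a_i=n$. By the Cauchy–Schwarz inequality,

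$$u^Th(E')=\sum_iy_i\|Ea_i\|\,\|E'a_i\|\ \ge\ \sum_iy_i\,a_i^TEE'a_i=\operatorname{tr}(E^{-1}E').$$

This proves (5). Taking $E'=rI$ gives (6).

The quantities $x$, $E$ and $z$ are bounded because the ellipsoid lies in $\mathcal P$. If $u^Tz\le c$, then (6) bounds $\operatorname{tr}E^{-2}=\sum_iy_i\|a_i\|^2$, and hence bounds $y$. Since $E$ is bounded, the condition $A^TYA\succ0$ survives passage to a limit, so the set is also closed. □

**Lemma 2.** *For two admissible triples put $v=Uz$, $v'=U'z'$ and $\Delta=\|\sqrt v-\sqrt{v'}\|$. Then*

$$(h_i-h_i')^2\le\Delta^2\,h_ih_i'\qquad(i=1,\dots,m). \tag{7}$$

*If $v=v'$, then $(x,E,z)=(x',E',z')$.*

*Proof.* We have $h_i^2=a_i^T(A^TYA)^{-1}a_i$. Hence an invertible linear change of coordinates in $\Re^n$ leaves $y,z,h,u$ unchanged and affects neither assertion. We may thus assume $E=I$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $E'$, and let $\varphi(t)=t+t^{-1}-2\ge0$. Adding (5) to the same inequality with the triples exchanged gives

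$$\sum_j\varphi(\lambda_j)+u^Tz'+u'^Tz\le\sum_i(v_i+v_i').$$

Since $(u_iz_i')(u_i'z_i)=v_iv_i'$, subtracting $2\sum_i\sqrt{v_iv_i'}$ from both sides yields

$$\sum_j\varphi(\lambda_j)+\sum_i\Big(\sqrt{u_iz_i'}-\sqrt{u_i'z_i}\Big)^2\le\Delta^2. \tag{8}$$

The ratio $h_i'/h_i=\|E'a_i\|/\|a_i\|$ lies between the extreme eigenvalues of $E'$, and $\varphi$ is convex. Therefore $\varphi(h_i'/h_i)\le\max_j\varphi(\lambda_j)\le\Delta^2$, which is (7).

If $v=v'$, then (8) gives $E'=I=E$ and $u_iz_i'=u_i'z_i$. The last two numbers have product $v_i^2$, so both equal $v_i=u_iz_i$. Thus $Y(z-z')=0$. As $h=h'$, we also have $z-z'=A(x'-x)$, and so $A^TYA(x'-x)=0$. Hence $x=x'$ and $z=z'$. □

The next lemma is the usual barrier construction, also used in [12]. We include its proof.

**Lemma 3.** *For every $v>0$ there is an admissible triple with $Uz=v$.*

*Proof.* Write $z=b-Ax-h(E)$. Consider $-\log\det E-\sum_iv_i\log z_i$ on the nonempty bounded open set of pairs $(x,E)$ with $E\succ0$ and $z>0$. Each term is bounded below, and at every boundary point some term tends to $+\infty$. So a minimizer exists.

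At the minimizer put $u_i=v_i/z_i$, $y_i=u_i/h_i(E)$ and $C=A^TYA$. Stationarity in $x$ and $E$ gives $A^Tu=0$ and $EC+CE=2E^{-1}$. Then $X=C-E^{-2}$ satisfies $EX+XE=0$. In an eigenbasis of $E$ this reads $(\lambda_j+\lambda_k)X_{jk}=0$ with all $\lambda_j>0$. Hence $X=0$, and (3) and (4) hold. □

### 3.2 Existence and Uniqueness of Solution

Put $w=\mu w^0$. Since $u=Yh$ and $h>0$, an admissible triple solves $S(w)$ exactly when

$$Uz=Wh. \tag{9}$$

*Proof of Theorem 1, part 1.* Consider the nonempty box

$$K=\Big\{t\in\Re^m:\ \frac{r\|a_i\|}{n+w^T\gamma}\le t_i\le\gamma_i\ \text{ for all } i\Big\}.$$

For $t\in K$, Lemma 3 provides an admissible triple with $Uz=Wt$. Let $T(t)$ be its vector $h$. By (7) and $h\le\gamma$, the map $T$ is well defined and continuous. Since $u^Tz=w^Tt\le w^T\gamma$, the bounds (6) and $h\le\gamma$ give $T(K)\subset K$.

By Brouwer's theorem, a continuous map of a nonempty compact convex subset of $\Re^m$ into itself has a fixed point. At a fixed point of $T$ we have (9). □

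*Proof of Theorem 1, part 2.* Here $w^T\gamma<4$. Apply Lemma 2 to two solutions, for which $v=Wh$ and $v'=Wh'$. By (7) and $(\sqrt{h_i}+\sqrt{h_i'})^2\ge4\sqrt{h_ih_i'}$,

$$\Delta^2=\sum_i\frac{w_i(h_i-h_i')^2}{(\sqrt{h_i}+\sqrt{h_i'})^2}\le\frac{\Delta^2}{4}\sum_iw_i\sqrt{h_ih_i'}\le\frac{w^T\gamma}{4}\,\Delta^2 .$$

So $\Delta=0$. Lemma 2 gives $x=x'$ and $z=z'$, and then $y_i=w_i/z_i=y_i'$.

For $\mu<\mu_0$ we have $u^Tz=w^Th<4$, so by Lemma 1 these solutions all lie in one compact set of admissible triples. Any accumulation point as $\mu\to\bar\mu\in[0,\mu_0)$ therefore solves $S(\bar\mu w^0)$. For $\bar\mu>0$, uniqueness now gives continuity. □

### 3.3 Convergence of Solution Paths

*Proof of Theorem 1, part 3, and of the description of $y^*$.* As just shown, accumulation points as $\mu\to0$ exist and solve $S(0)$. By Lemma 2 with $v=v'=0$, all solutions of $S(0)$ share the same $(x^*,E^*,z^*)$. Hence $x(\mu)$, $E(\mu)$, $h(\mu)$ and $z(\mu)$ converge.

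For any feasible $(x',E')$, inequality (5) gives $\operatorname{tr}((E^*)^{-1}E')\le n$. The eigenvalues of $(E^*)^{-1}E'$ are positive, so the arithmetic–geometric mean inequality gives $\det E'\le\det E^*$. Thus $(x^*,E^*)$ solves (1).

It remains to treat $y(\mu)$. Let $\bar y$ be one of its accumulation points, let $y'\in\mathcal Y$ be arbitrary, and set $d=y'-\bar y$. Since both vectors belong to $\mathcal Y$,

$$\sum_id_i\,a_ia_i^T=0,\qquad\sum_id_i\,h_i^*a_i=0,\qquad d_iz_i^*=0\ \text{ for all } i. \tag{10}$$

Drop the argument $\mu$ and put $p=x^*-x$. If $d_i\ne0$, then $z_i^*=0$, so $h_i+z_i=h_i^*+a_i^Tp$. Squaring gives

$$z_i(2h_i+z_i)=a_i^T\big((E^*)^2-E^2+pp^T\big)a_i+2h_i^*a_i^Tp .$$

Multiply by $d_i$ and sum over $i$. The right side vanishes by (10). Substituting $\mu w_i^0/y_i$ for the first factor $z_i$ and dividing by $\mu$, we obtain

$$\sum_iw_i^0\,(2h_i+z_i)\,\frac{y_i'-\bar y_i}{y_i}=0. \tag{11}$$

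Now let $\mu\to0$ along a sequence on which $y\to\bar y$. The terms of (11) with $\bar y_i>0$ converge, and those with $\bar y_i=y_i'=0$ vanish. Any term with $\bar y_i=0<y_i'$ would tend to $+\infty$, so there is no such term. Since $y'$ was arbitrary, the support of $\bar y$ is $J$, and the limit of (11) is

$$\sum_{i\in J}w_i^0h_i^*\Big(\frac{y_i'}{\bar y_i}-1\Big)=0 .$$

Using $t\le\exp(t-1)$, which is strict for $t\ne1$, we conclude that

$$\prod_{i\in J}(y_i'/\bar y_i)^{w_i^0h_i^*}\le1,$$

with equality only if $y'=\bar y$. Every accumulation point is thus the unique maximizer named in the theorem. So $y(\mu)$ converges, and hence so does $u(\mu)$. The limit solves $S(0)$ and therefore satisfies (2). □

## 4 Failure of Uniqueness

We now show that some restriction on $\mu$ is necessary in part 2, even for the central path, where $w^0=e$.

**Theorem 2 (Non-uniqueness).** *There are data $A\in\Re^{5\times2}$ and $b\in\Re^5$, defining a bounded polygon and satisfying A1 and A2, for which $S(e)$ has at least two solutions. For these data, the Jacobian of $F_2$ is singular at some solution of $S(\mu e)$ with $0<\mu\le1$.*

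*Proof.* Take

$$A^T=\begin{bmatrix}1&1&7&7&-1\\1&-1&1&-1&0\end{bmatrix},\qquad
\begin{aligned}y&=4\,(5,5,27,27,5024)^T,\\ y'&=109\,(9,9,1,1,184)^T.\end{aligned}$$

Then $A^TYA=\operatorname{Diag}(30720,\,256)$ and $A^TY'A=\operatorname{Diag}(32700,\,2180)$. The ratios of the diagonal entries are $120$ and $15$, respectively, so

$$h=\frac{(11,11,13,13,1)^T}{\sqrt{30720}},\qquad h'=\frac{(4,4,8,8,1)^T}{\sqrt{32700}}.$$

We have $A^Tu=A^Tu'=0$. The second components vanish by symmetry, and the first components vanish because

$$2\cdot5\cdot11+2\cdot7\cdot27\cdot13=5024,\qquad 2\cdot9\cdot4+2\cdot7\cdot1\cdot8=184 .$$

Let $x=0$, $x'=(1,0)^T$ and $\delta=Ax'+h'-h$. Since $Ax'=(1,1,7,7,-1)^T$ and all entries of $h$ and $h'$ lie in $(0,1)$, the sign pattern of $\delta$ is $(+,+,+,+,-)$. This is also the sign pattern of $y'-y=(961,961,1,1,-40)^T$. Hence the numbers

$$z_i=\frac{\delta_i\,y_i'}{y_i'-y_i},\qquad z_i'=\frac{\delta_i\,y_i}{y_i'-y_i}$$

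are positive. They satisfy $z-z'=\delta$ and $Yz=Y'z'=:w$.

Put $b=h+z$. Then $Ax+h+z=b=Ax'+h'+z'$, so both triples solve $S(w)$. Assumption A1 is clear, and A2 holds because $b>0$. The polygon is bounded: if $A\xi\le0$, then $u^TA\xi=0$ and $u>0$ force $A\xi=0$, and so $\xi=0$.

To obtain the right-hand side $e$, replace $(a_i,b_i,y_i,z_i)$ by $(w_ia_i,\ w_ib_i,\ y_i/w_i^2,\ w_iz_i)$, and do the same for $y_i'$ and $z_i'$. This preserves $\mathcal P$, $E$, $E'$ and admissibility, and it turns $y_iz_i$ and $y_i'z_i'$ into $1$.

Finally, suppose the Jacobian were nonsingular at all solutions of $S(\mu e)$ with $0<\mu\le1$. By Lemma 1, the solutions with $\mu$ in a compact subinterval form a compact set, on which $y,z>0$. The implicit function theorem would then make the number of solutions finite and locally constant on $(0,1]$. But this number is one for small $\mu$ and at least two for $\mu=1$. □

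The third and fourth inequalities in this example are redundant, which the assumptions of [12] allow.

Three steps of the argument in [12] need correction.

1. Lemma 3 there infers that a matrix $A^TNM_2^{-1}A$ is nonsingular from the nonsingularity of $N$ and $M_2$. This does not follow for rectangular $A$. Our Theorem 2 shows that the resulting claim, that $F_2'$ is nonsingular whenever $y,z>0$, is false. The existence proof in [12] also depends on that claim.
2. The uniqueness argument treats $F_2$ as a global homeomorphism. By our Theorem 2, it need not be injective.
3. The convergence argument uses uniqueness of the solution of $S(0)$, which can fail in the $y$-component. For a regular hexagon with unit normals in cyclic order and $b=e$, both $y=\frac13e$ and $y=\frac23(1,0,1,0,1,0)^T$ solve $S(0)$ with $x=0$ and $z=0$. Section 3.3 covers such cases.

## 5 Concluding Remarks

Under the assumptions of Zhang and Gao, their perturbed system is solvable for every $\mu>0$. For $\mu<4/\gamma^Tw^0$ its solutions form a single continuous path, which leads to the maximum volume ellipsoid. All of this follows from inequality (5), the existence of a barrier minimizer, and Brouwer's theorem. The one assertion of their theorem that we do not prove, uniqueness for all $\mu$, is false.

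We do not claim that the constant $4$ is best possible. Our results concern exact solutions of the perturbed system. They do not address the convergence of the F2PD iterates, and they do not conflict with the numerical findings of [12].
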